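# GLOBAL CONVERGENCE OF A LEVEL SET METHOD FOR BINARY SOURCE CONTROL FROM A DITHERED INITIAL GUESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The level set method of Amstutz and Andrä is studied for a least squares problem governed by the Poisson equation with a two-valued source, in dimension two or three. The search direction is the topological derivative, and the step is found by backtracking. We exhibit a continuous function $w$, independent of the data, with the following property. If an arbitrarily small positive multiple of $w$ is added to a bounded initial guess of bounded variation, then the cost of the $n$-th design exceeds the global infimum by $O(1/n)$. This requires neither a nondegeneracy condition nor the existence of an optimal design. Without the perturbation, the whole sequence of level set functions still converges. For $\mathcal C^1$ initial guesses and sensitivities, a nondegenerate limit is optimal and is approached at a linear rate.

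## 1. Introduction

In the method of Amstutz and Andrä [2], a design is the sign pattern of a function, and this function is moved towards the topological derivative of the cost. A single update can thus shift interfaces and open new holes, without using intermediate densities. The method is widely used; see [5] for an account and for variants.

Its convergence was analyzed by Amstutz [1] for a control acting as a source term in two dimensions. The main result, [1, Theorem 7.1], concerns an exact line search on the unit sphere of $H^\sigma$, $\sigma>2$. An accumulation point with a nonempty regular interface is shown to be stationary for boundary variations. It is shown to be optimal under a further condition on the maximum of the quotient of the search direction by the level set function. The existence of accumulation points is left open, the hypotheses bear on the unknown limit, and no rate is obtained. Problems without an optimal design are not covered.

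To our knowledge this is still the only convergence theorem for the method. Minimizing sequences or asymptotic stationarity have been obtained for other algorithms, which select the set to be switched directly [11, 14, 18]. The undamped thresholding scheme is analyzed in [7, 10] for problems of a different type. Local superlinear convergence of a Newton method at a regular interface is proved in [19]. Schulz [15] identifies the method of [2] as a sharp interface limit of mirror descent.

We consider the problem of [1] in dimension two or three. The search direction is the topological derivative itself, as in the computations of [1]. We prove three results.

1. With a backtracking line search and a *dithered* initial guess, the designs form a minimizing sequence with error $O(1/n)$, for all data (Theorem 7.1). Dithering means adding a small multiple of one explicit rough function, once. Some condition on the initial guess is necessary, whatever the step rule (Proposition 7.3).
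2. With the same line search and any bounded initial guess, the whole sequence of level set functions converges. In a $\mathcal C^1$ setting, a condition weaker than regularity of the limit interface implies global optimality and a linear rate (Theorem 7.2).
3. With the exact line search and in the same $\mathcal C^1$ setting, accumulation points of the unnormalized iterates exist, and the conclusions of [1, Theorem 7.1] hold under weaker hypotheses (Theorem 8.1).

Several ingredients have a history. When the initial guess is itself a sensitivity, the iteration is the dual form of a conditional gradient method, in the sense of [3]. Rates for that method, including linear ones under growth conditions, are given in [8, 13]. They concern the averaged, nonbinary iterates. Our designs are the extreme points returned by the linear subproblems, and these need not form a minimizing sequence. Section 6 adapts the potential function technique for gradient descent; see, *e.g.*, [17]. Smoothing a switch by a perturbation is classical in control [20] and in online optimization [12]. Appendix A is inspired by the regularizing effect of irregular paths [4, 6], and uses Lindeberg's replacement argument.

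Sections 2 to 4 introduce the problem, its relaxation and the algorithm. One step is examined in Section 5, and a sequence of steps in Section 6. The convergence theorems are proved in Sections 7 and 8. The measure estimates on which they rest are deferred to the appendix.

## 2. Problem statement

Let $D\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded connected Lipschitz domain, and let $\Gamma_D\subset\partial D$ have positive surface measure. Set $\mathcal V=\{y\in H^1(D): y|_{\Gamma_D}=0\}$. We write $\langle\cdot,\cdot\rangle$ for the scalar product of $L^2(D)$, $\|\cdot\|_p$ for the norm of $L^p(D)$, and $|A|$ for Lebesgue measure. Brackets such as $[f=0]$ denote subsets of $D$. Logarithms are in base 2.

For $f\in L^2(D)$, let $Sf\in\mathcal V$ be defined by
$$\int_D\nabla Sf\cdot\nabla z\,dx=\int_D fz\,dx\qquad\forall z\in\mathcal V.$$
Fix real numbers $u^+<u^-$ and $\nu$, and a target $y^\dagger\in L^2(D)$. Put $\beta=u^--u^+$, and let $\mathcal E$ be the set of measurable functions $D\to\{u^+,u^-\}$. The problem is
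$$\underset{u\in\mathcal E}{\text{Minimize}}\quad j(u)=\tfrac12\|Su-y^\dagger\|_2^2+\nu\int_Du\,dx.\tag{2.1}$$

The operator $S$ is self-adjoint, compact and injective on $L^2(D)$. There is a constant $M$ such that
$$\|Sf\|_{H^1(D)}+\|Sf\|_\infty\le M\|f\|_2,\qquad\|Sf\|_2\le M\|f\|_1.\tag{2.2}$$
The $L^\infty$ bound is Stampacchia's [16]. Its truncation proof applies because $\mathcal V$ is stable under truncation and embeds in $L^6(D)$. The last bound follows by duality. By interior elliptic regularity, if $f\in L^p(D)$ with $p>d$, then $Sf\in\mathcal C^1(D)$ and
$$\max_Q|\nabla Sf|\le C_{Q,p}\|f\|_p\qquad\text{for every compact }Q\subset D.\tag{2.3}$$

Let $X=\mathcal C^1(D)\cap L^\infty(D)$. Convergence in $X$ means uniform convergence of the functions together with locally uniform convergence of the gradients. The next hypothesis is in force only where it is mentioned.

**Assumption 2.1.** The function $Sy^\dagger$ belongs to $\mathcal C^1(D)$.

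It holds, for instance, when $y^\dagger\in L^p(D)$ for some $p>d$.

## 3. Optimality conditions

Let $\mathcal U=\{v\in L^\infty(D):u^+\le v\le u^-\}$. The sensitivity at $u\in\mathcal U$ is
$$g_u=S(Su-y^\dagger)+\nu.$$
For $u\in\mathcal E$ it is the topological derivative of [1, Corollary 3.2]. Expanding the square gives
$$j(v)-j(u)=\langle g_u,v-u\rangle+\tfrac12\|S(v-u)\|_2^2.\tag{3.1}$$
The violation of the topological optimality condition by $u\in\mathcal E$ is measured by
$$\mathcal R(u)=\max_{v\in\mathcal U}\langle g_u,u-v\rangle=\beta\int_{[u=u^+,\,g_u<0]\,\cup\,[u=u^-,\,g_u>0]}|g_u|\,dx.$$
The following facts are standard.

**Proposition 3.1.** *The functional $j$ has a unique minimizer $u^*$ over $\mathcal U$. Set $j^*=j(u^*)$ and $g^*=g_{u^*}$.*

1. *We have $j^*=\inf_{\mathcal E}j$. Problem (2.1) has a solution if and only if $u^*\in\mathcal E$, and $u^*$ is then its only solution.*
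2. *We have $\langle g^*,v-u^*\rangle\ge0$ for all $v\in\mathcal U$. Thus $u^*=u^+$ a.e. in $[g^*>0]$ and $u^*=u^-$ a.e. in $[g^*<0]$.*
3. *Every minimizing sequence converges weakly-$*$ to $u^*$. If $u^*\in\mathcal E$, it converges in $L^1(D)$.*
4. *There is $C$ such that $j(u)-j^*\le\mathcal R(u)\le C(j(u)-j^*)^{1/2}$ for all $u\in\mathcal E$.*

*Proof.* In the weak-$*$ topology, $\mathcal U$ is compact, $\mathcal E$ is dense in $\mathcal U$, and $j$ is continuous on $\mathcal U$. Moreover $j$ is strictly convex. This gives the unique minimizer, (1), (2) and the weak-$*$ convergence in (3). If $u^*\in\mathcal E$, then on $\mathcal U$
$$\|v-u^*\|_1=\int_{[u^*=u^+]}(v-u^*)\,dx-\int_{[u^*=u^-]}(v-u^*)\,dx,$$
which is weakly-$*$ continuous in $v$. This completes (3).

The first inequality in (4) follows from (3.1). For the second, (2) yields
$$\langle g_u,u-v\rangle\le\langle g^*,u-u^*\rangle+\langle S(u-u^*),S(u-v)\rangle\qquad\forall v\in\mathcal U.$$
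By (3.1) and (2), both $\langle g^*,u-u^*\rangle$ and $\frac12\|S(u-u^*)\|_2^2$ are at most $j(u)-j^*$, which is bounded on $\mathcal U$. □

**Lemma 3.2.** *The set $\{g_v:v\in\mathcal U\}$ is convex, bounded in $H^1(D)$ and compact in $L^\infty(D)$. Under Assumption 2.1 it is compact in $X$.*

*Proof.* The map $v\mapsto g_v$ is affine. If $v_i\to v$ weakly-$*$ in $\mathcal U$, then $S(v_i-v)$ tends to zero in $L^2(D)$ and is bounded in $L^\infty(D)$. Hence it tends to zero in $L^4(D)$. Apply (2.2) and (2.3). □

## 4. Description of the algorithm

For $\psi\in L^\infty(D)$, let $u_\psi=u^+$ on $[\psi\ge0]$ and $u_\psi=u^-$ on $[\psi<0]$. Then
$$\langle\psi,v-u_\psi\rangle\ge0\qquad\forall v\in\mathcal U.\tag{4.1}$$
We abbreviate $j(\psi)=j(u_\psi)$ and $g_\psi=g_{u_\psi}$. If $|[\psi=0]|=0$ and $\varphi_i\to\psi$ uniformly, then dominated convergence and (2.2) give
$$\|u_{\varphi_i}-u_\psi\|_1\to0,\qquad\|g_{\varphi_i}-g_\psi\|_\infty\to0,\qquad j(\varphi_i)\to j(\psi).\tag{4.2}$$

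For $s\in[0,1]$ we set
$$\psi^s=(1-s)\psi+sg_\psi.$$
Suppose that $\psi$ and $g_\psi$ are linearly independent elements of a Hilbert space. Then $\psi^s/\|\psi^s\|$ runs through the arc of great circle from $\psi/\|\psi\|$ to $g_\psi/\|g_\psi\|$. Positive factors do not affect the design, so this is the update of [1, 2] with another parametrization of the step; see also [15, Section 3.1].

A step $s\in[0,\frac12]$ is called *admissible at $\psi$* if
$$j(\psi^s)\le j(\psi)-s\langle g_\psi,u_\psi-u_{\psi^s}\rangle,\tag{4.3}$$
and *inadmissible* otherwise. The scalar product is nonnegative by (5.1) below. Thus (4.3) slightly strengthens the decrease test of [1, Section 8.2].

**Algorithm.** Choose $\psi_0\in L^\infty(D)$ and set $s_{-1}=\frac12$. For $n=0,1,\dots$:

1. Let $s_n$ be the first of the numbers $2^{-i}\min(\frac12,2s_{n-1})$, $i=0,1,\dots$, that is admissible at $\psi_n$. If there is none, set $s_n=0$.
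2. Set $\psi_{n+1}=\psi_n^{s_n}$.

If $s_n=0$, all later steps vanish, and we say that the algorithm *stalls*. By construction,
$$0<s_n<s_{n-1}\quad\Longrightarrow\quad 2s_n\le\tfrac12\text{ and }2s_n\text{ is inadmissible at }\psi_n.\tag{4.4}$$

Write $u_n=u_{\psi_n}$ and $g_n=g_{\psi_n}$. Define $T_0=1$ and $T_{n+1}=T_n/(1-s_n)$. By induction and convexity,
$$T_n\psi_n=\psi_0+\sum_{k<n}(T_{k+1}-T_k)g_k=\psi_0+(T_n-1)g_{v_n}\quad\text{for some }v_n\in\mathcal U.\tag{4.5}$$
The error is measured by
$$\eta_n=j(u_n)-j^*+\|\psi_n-g^*\|_\infty^2.$$
From now on, $c$ and $C$ denote positive constants that may depend on the data and on the initial guess, but not on $n$.

Finally, let $\Lambda(\theta)=2\operatorname{dist}(\theta,\mathbb Z)$ and $N_k=2^{2^k}$ for $k\ge0$, and define
$$w(x)=\sum_{k=1}^\infty2^{-k}\Lambda(N_kx_1).\tag{4.6}$$
This function is continuous, with values in $[0,1]$.

**Definition 4.1.** An initial guess is *dithered* if $\psi_0=\bar\psi+\varepsilon w$ with $\varepsilon>0$ and $\bar\psi\in BV(D)\cap L^\infty(D)$.

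Continuous dithered functions are dense in $\mathcal C(\bar D)$. Every design of finite perimeter is represented exactly by a dithered function: take $\bar\psi$ with values $\pm1$ and $\varepsilon<1$.

## 5. Variation of the objective functional along one step

Let $\psi\in L^\infty(D)$ and $s\in(0,\frac12]$. Put $\delta=u_{\psi^s}-u_\psi$ and $A=[\delta\ne0]$. At a point of $A$ there are two possibilities. Either $\psi\ge0>\psi^s$, and then $g_\psi<0$ and $\delta=\beta$. Or $\psi<0\le\psi^s$, and then $g_\psi>0$ and $\delta=-\beta$. Hence
$$-\langle g_\psi,\delta\rangle=\beta\int_A|g_\psi|\,dx,\qquad\text{and}\qquad g_\psi\ne0,\ \ |\psi|\le2s|g_\psi|\ \text{ on }A.\tag{5.1}$$
By (3.1), admissibility is equivalent to
$$\tfrac12\|S\delta\|_2^2+(1-s)\langle g_\psi,\delta\rangle\le0.\tag{5.2}$$

We show that a short step can fail only if the values of $\psi$ concentrate near zero. For $\ell\ge0$, set
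$$K_\ell(\psi)=\sup_{\tau>\ell}\frac{\big|[|\psi|\le\tau]\big|}{\tau}.$$

**Lemma 5.1.** *Let $c_0=2M^2\beta$. If $s\in(0,\frac12]$ is inadmissible at $\psi$, then $\tau=c_0|A|$ is positive and*
$$\big|[|g_\psi|\le\tau]\cap[|\psi|\le2s\tau]\big|\ge\frac{\tau}{2c_0}.\tag{5.3}$$
*In particular, $sK_0(\psi)\ge1/(4c_0)$.*

*Proof.* The failure of (5.2), together with (5.1) and (2.2), gives
$$\beta\int_A|g_\psi|\,dx<\|S\delta\|_2^2\le M^2\beta^2|A|^2.$$
Thus $|A|>0$ and $\int_A|g_\psi|\,dx<\tau|A|/2$. By Markov's inequality, $|g_\psi|\le\tau$ on a subset of $A$ of measure at least $|A|/2$. On this subset $|\psi|\le2s\tau$ by (5.1). This proves (5.3), whose left side is at most $2s\tau K_0(\psi)$. □

**Definition 5.2.** Under Assumption 2.1, let $\mathcal N$ be the set of all $\psi\in X$ such that:

- (i) $|[\psi=0]|=0$;
- (ii) $|\psi|+|g_\psi|$ has a positive lower bound outside some compact subset of $D$;
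- (iii) $\psi$, $\nabla\psi$ and $g_\psi$ have no common zero in $D$.

The elements of $\mathcal N$ are called *nondegenerate*.

Say that $\psi\in X$ has a *regular interface* if $|\psi|$ has a positive lower bound near $\partial D$ and $\nabla\psi\ne0$ on $[\psi=0]$. Such functions belong to $\mathcal N$. They include the class $\mathcal G$ of [1], with the zero set taken in $\bar D$, as the proofs there require. The class $\mathcal N$ also allows singular points of the interface, and contact with $\partial D$, wherever $g_\psi$ stays away from zero.

**Lemma 5.3.** *Let Assumption 2.1 hold. Let $\psi\in\mathcal N$, let $\varphi_i\to\psi$ in $X$, and let $t_i\in(0,\frac12]$ tend to zero. Then $t_i$ is admissible at $\varphi_i$ for all large $i$.*

*Proof.* Otherwise, after extraction, every $t_i$ is inadmissible. Let $A_i$ and $\tau_i>0$ be as in Lemma 5.1. By (5.1), $A_i\subset[|\varphi_i|\le Ct_i]$, so (i) implies $\tau_i\to0$. By (4.2), $g_{\varphi_i}\to g_\psi$ uniformly.

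The set $Z=[\psi=0]\cap[g_\psi=0]$ is compact by (ii), and $\nabla\psi\ne0$ on $Z$ by (iii). Let $O$ be the neighborhood of $Z$ given by Lemma A.1. By (ii) and continuity, $|\psi|+|g_\psi|$ has a positive lower bound on $D\setminus O$. For large $i$, the set
$$[|g_{\varphi_i}|\le\tau_i]\cap[|\varphi_i|\le2t_i\tau_i]$$
therefore lies in $O$. By Lemma A.1 its measure is at most $Ct_i\tau_i$, which contradicts (5.3). □

## 6. Variation of the objective functional along the iterations

We now bound the error in terms of $T_n$. No regularity of the interfaces is involved.

**Proposition 6.1.** *Let $\psi_0\in L^\infty(D)$ and $q\in L^2(D)$, and set $r=\psi_0-g^*-Sq$. Then $\psi_n=g^*+r/T_n+Sp_n$, where $p_n\in L^2(D)$ satisfies*
$$j(u_n)-j^*+\tfrac12\|p_n\|_2^2\le\frac{\beta\|r\|_1}{T_n}+\frac{\|S(u_0-u^*)-q\|_2^2}{2T_n^2}.\tag{6.1}$$

*Proof.* Let $e_n=S(u_n-u^*)$, so that $g_n=g^*+Se_n$. The formula for $\psi_n$ holds with
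$$p_0=q,\qquad p_{n+1}=(1-s_n)p_n+s_ne_n.$$
Define
$$z_n=e_n-p_n,\qquad\rho_n=\langle r,u^*-u_n\rangle,\qquad E_n=\tfrac12\|z_n\|_2^2+\frac{\rho_n}{T_n}.$$

(1) By (4.1),
$$0\le\langle\psi_n,u^*-u_n\rangle=-\langle g^*,u_n-u^*\rangle+\frac{\rho_n}{T_n}-\langle p_n,e_n\rangle.$$
Expanding $\|z_n\|_2^2$ and using (3.1), we obtain
$$E_n\ge\langle g^*,u_n-u^*\rangle+\tfrac12\|e_n\|_2^2+\tfrac12\|p_n\|_2^2=j(u_n)-j^*+\tfrac12\|p_n\|_2^2.$$

(2) Let $\delta=u_{n+1}-u_n$. We have
$$z_{n+1}=(1-s_n)z_n+S\delta,\qquad Sz_n=g_n-\psi_n+r/T_n.$$
Since $\langle\psi_n,\delta\rangle\ge0$ by (4.1), the second identity gives
$$\langle z_n,S\delta\rangle\le\langle g_n,\delta\rangle+\frac{\rho_n-\rho_{n+1}}{T_n}.$$
We square the first identity and use (5.2), which also holds when $s_n=0$. This yields
$$\tfrac12\|z_{n+1}\|_2^2\le\tfrac12(1-s_n)^2\|z_n\|_2^2+\frac{\rho_n-\rho_{n+1}}{T_{n+1}}.$$
After multiplication by $T_{n+1}^2$, this reads
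$$T_{n+1}^2E_{n+1}\le T_n^2E_n+(T_{n+1}-T_n)\rho_n.$$
As $\rho_n\le\beta\|r\|_1$, summation gives $T_n^2E_n\le\frac12\|z_0\|_2^2+T_n\beta\|r\|_1$. Combined with step (1), this is (6.1). □

**Corollary 6.2.** *For every $\psi_0\in L^\infty(D)$ we have $\eta_n\le C/T_n$. If $\psi_0$ is dithered, then*
$$\eta_n\le\frac{C}{T_n\log(2T_n)}.\tag{6.2}$$

*Proof.* By (2.2), $\|\psi_n-g^*\|_\infty\le\|r\|_\infty/T_n+M\|p_n\|_2$ and $\|r\|_\infty\le C+M\|q\|_2$. Hence, with $C$ independent of $q$,
$$\eta_n\le C\left(\frac{\|\psi_0-g^*-Sq\|_1}{T_n}+\frac{1+\|q\|_2^2}{T_n^2}\right).\tag{6.3}$$
The choice $q=0$ proves the first claim.

Now let $\psi_0$ be dithered and fix $n$. Put $f=\psi_0-g^*$ and $\ell=(2T_n)^{-1/8}$. Multiply $f$ by the indicator of $\{x\in D:\operatorname{dist}(x,\partial D)>2\ell\}$ and convolve with a standard mollifier of radius $\ell$. The result $\chi$ belongs to $\mathcal C_c^\infty(D)$. Thus $q=-\Delta\chi$ satisfies
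$$Sq=\chi,\qquad\|q\|_2^2\le C\ell^{-4}\le CT_n^{1/2}.$$

The points of $D$ within distance $3\ell$ of $\partial D$ form a set of measure $O(\ell)$, and $|f-\chi|\le2\|f\|_\infty$. Elsewhere, $\chi$ is the mollification of $f=(\bar\psi-g^*)+\varepsilon w$. The first summand is in $BV(D)$, so it contributes $O(\ell)$ to the $L^1$ error. By Lemma A.2 with $L=2\ell^{-1/2}$, the function $w$ varies by at most $4\ell^{1/2}+2/\log L$ over distances at most $\ell$. Altogether,
$$\|f-\chi\|_1\le C/\log(2T_n).$$
Inserting these bounds in (6.3) gives (6.2). □

## 7. Convergence of the algorithm

With a dithered initial guess, we will see that $T_n$ grows at least like $n/\log n$. The logarithm gained in (6.2) compensates exactly for this loss.

**Theorem 7.1.** *Let $y^\dagger\in L^2(D)$ and $\nu\in\mathbb R$ be arbitrary, and run the algorithm of Section 4 from a dithered initial guess $\psi_0=\bar\psi+\varepsilon w$.*

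1. *The algorithm never stalls, and its first $n$ iterations require $O(n)$ evaluations of $j$. The sequence $j(u_n)$ is nonincreasing, and for all $n\ge1$*
$$j(u_n)-\inf_{\mathcal E}j\le\frac Cn,\qquad\|\psi_n-g^*\|_\infty+\mathcal R(u_n)\le\frac C{\sqrt n}.$$
2. *The designs $u_n$ converge weakly-$*$ to $u^*$. If (2.1) has a solution, they converge to it in $L^1(D)$.*
3. *Suppose in addition that Assumption 2.1 holds, that $\bar\psi\in X$, and that $g^*$ has a regular interface. Then $\eta_n\le C\mu^n$ for some $\mu\in(0,1)$.*

*Proof.* (1) By (4.5),
$$\psi_n=\frac{\varepsilon}{T_n}(\phi_n+w),\qquad\phi_n=\frac{\bar\psi+(T_n-1)g_{v_n}}{\varepsilon}.$$
By Lemma 3.2, $\|\phi_n\|_{BV(D)}\le R_n:=C_1T_n$ for some $C_1\ge2$. Set $\ell_n=\varepsilon/(T_n\log R_n)$. Lemma A.3 and the scaling rule $K_{\lambda\ell}(\lambda f)=K_\ell(f)/\lambda$ give
$$K_0(\psi_n)\le C\big(1+K_{\ell_n}(\psi_n)\big).\tag{7.1}$$
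Trivially $K_{\ell_n}(\psi_n)\le|D|/\ell_n$. Therefore $K_0(\psi_n)\le CF_n$, where
$$F_n=T_n\log(2T_n)\ge1.$$
By Lemma 5.1, there is $c\in(0,\frac12]$ such that every step inadmissible at $\psi_n$ is at least $2c/F_n$.

We claim that $s_n\ge c/F_n$ for all $n\ge0$. Indeed $s_{n-1}\ge c/F_n$: for $n=0$ because $c\le\frac12$, and for $n\ge1$ by induction, as $F_n$ is nondecreasing. The trial steps are then positive and tend to zero, so one of them is accepted. Either $s_n\ge s_{n-1}$, or $2s_n\ge2c/F_n$ by (4.4). The claim follows.

Consequently
$$F_{n+1}-F_n\ge(T_{n+1}-T_n)\log(2T_n)\ge s_nF_n\ge c.$$
Thus $F_n\ge cn$, and (6.2) gives $\eta_n\le C/n$. The bound on $\mathcal R(u_n)$ follows from Proposition 3.1(4), and monotonicity from (4.3) and (5.1).

If iteration $k$ uses $i_k$ halvings, then $s_k\le2^{1-i_k}s_{k-1}$. Since $T_n\le2^n$,
$$\sum_{k<n}i_k\le n+\log(1/s_{n-1})\le n+\log(F_n/c)=O(n).$$

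(2) This follows from (1) and Proposition 3.1.

(3) By (1), $T_n\to\infty$ and $\psi_n\to g^*$ uniformly. By (4.5), $g_{v_n}\to g^*$ uniformly, hence in $X$ by Lemma 3.2. Let $w_{m(n)}$ be given by Lemma A.2 with $L=2T_n^{1/2}$, and set
$$\varphi_n=\frac{\bar\psi+\varepsilon w_{m(n)}}{T_n}+\Big(1-\frac1{T_n}\Big)g_{v_n}.$$
Then $\|\psi_n-\varphi_n\|_\infty\le C\ell_n$. The functions $\varphi_n$ are locally Lipschitz and tend uniformly to $g^*$. Their gradients converge in $L^\infty_{\rm loc}(D)$, because $|\nabla w_{m(n)}|\le4T_n^{1/2}$.

Apply Lemma A.1 to $g^*$ and $Z=[g^*=0]$. Outside the resulting neighborhood $O$, the functions $|\varphi_n|$ have a common positive lower bound for large $n$. Hence $K_0(\varphi_n)$ is bounded for large $n$. For $\tau>\ell_n$ we have
$$[|\psi_n|\le\tau]\subset[|\varphi_n|\le(1+C)\tau],$$
so $K_{\ell_n}(\psi_n)$ is bounded as well. By (7.1), $\sup_nK_0(\psi_n)<\infty$.

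Lemma 5.1 and (4.4) now give $s_n\ge\underline s>0$ for all $n$. Thus $T_n\ge(1-\underline s)^{-n}$, and Corollary 6.2 concludes. □

Without dithering, convergence of the level set functions is still automatic. Only the optimality of the limit needs a hypothesis.

**Theorem 7.2.** *Run the algorithm of Section 4 from any $\psi_0\in L^\infty(D)$.*

1. *The sequence $\psi_n$ converges in $L^\infty(D)$ to some $\psi_\infty$. If $\sum s_n=\infty$, then $\psi_\infty=g^*$ and $j(u_n)\to\inf_{\mathcal E}j$.*
2. *If Assumption 2.1 holds and $\psi_0\in X$, the convergence takes place in $X$. If moreover $\psi_\infty\in\mathcal N$, then $\psi_\infty=g^*$, the design $u_{\psi_\infty}$ is the unique solution of (2.1), and $\eta_n\le C\mu^n$ for some $\mu\in(0,1)$.*

*Proof.* (1) If $\sum s_n=\infty$, then $T_n\to\infty$ and Corollary 6.2 applies. Otherwise $T_n$ has a finite limit, and the series in (4.5) converges absolutely in $L^\infty(D)$.

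(2) The iterates lie in
$$\mathcal K=\{\lambda\psi_0+(1-\lambda)g_v:\lambda\in[0,1],\ v\in\mathcal U\},\tag{7.2}$$
which is compact in $X$ by Lemma 3.2. Hence they converge in $X$.

Let $\psi_\infty\in\mathcal N$, and suppose that $\inf s_n=0$. If the algorithm stalls, arbitrarily small steps are inadmissible at $\psi_\infty$, contrary to Lemma 5.3. If it does not, consider the infinitely many indices $n$ at which $s_n$ is smaller than all previous steps. Along them $2s_n$ tends to zero and, by (4.4), is inadmissible at $\psi_n$. This again contradicts Lemma 5.3.

So $\inf s_n>0$, and Corollary 6.2 gives the linear rate and $\psi_\infty=g^*$. Since $|[g^*=0]|=0$, Proposition 3.1(2) shows that $u_{\psi_\infty}=u^*$. □

No choice of steps can make the designs a minimizing sequence for all data and all initial guesses.

**Proposition 7.3.** *Let $\nu=0$ and $y^\dagger=S\bar u$, where $\bar u$ is the constant $(u^++u^-)/2$. Let $\psi_0=S^21$. Then $\inf_{\mathcal E}j=0$, but for every sequence of steps $s_n\in[0,1]$ the iterates $\psi_{n+1}=\psi_n^{s_n}$ satisfy*
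$$j(u_n)=\tfrac18\beta^2\|S1\|_2^2>0\qquad\forall n.$$

*Proof.* We have $j^*=j(\bar u)=0$. By the maximum principle, $\psi_0>0$ in $D$. If $\psi\in\mathbb R\psi_0$, then $u_\psi$ is constant, so $u_\psi-\bar u=\pm\beta/2$ and $g_\psi=\pm\frac\beta2\psi_0$. All iterates therefore remain in $\mathbb R\psi_0$, where $j$ has the stated value. □

In this example, Theorem 7.1 gives $j(u_n)=O(1/n)$ from $\psi_0+\varepsilon w$, for every $\varepsilon>0$.

**Remark 7.4.**

1. If $\psi_0\in BV(D)\cap L^\infty(D)$, all iterates belong to this space. A stagnating run may thus be restarted from $\psi_n+\varepsilon w$. Reinitialization is suggested in [1, Remark 7.2], and Theorem 7.1 shows that a single restart of this kind suffices.
2. Dithered functions do not belong to the space $H^\sigma(D)$ used in [1], and our constants depend on $\varepsilon$. We do not know whether a generic smooth initial guess always produces a minimizing sequence.
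3. The proofs use the quadratic structure of $j$. They do not cover the more general directions allowed by [1, Assumption 4.2], nor the discretized algorithm.

## 8. The exact line search

Lemma 5.3 also sharpens the result of [1] for the step rule considered there. Let $\tilde j$ be the lower semicontinuous envelope of $\psi\mapsto j(\psi)$ on $X$. We use only two of its properties. It is invariant under positive scaling. Moreover, by (4.2), $\tilde j(\varphi_i)\to j(\varphi)$ whenever $\varphi_i\to\varphi$ uniformly and $|[\varphi=0]|=0$. The envelope on $H^\sigma(D)$ used in [1] has the same two properties.

For $\psi\in X$, the step at which the design starts to change is
$$a(\psi)=\sup\{s\in[0,1]:u_{\psi^s}=u_\psi\text{ a.e.}\}.$$

**Theorem 8.1.** *Let Assumption 2.1 hold and let $\psi_0\in X$. Let $\psi_{n+1}=\psi_n^{s_n}$, where $s_n$ minimizes $\tilde j(\psi_n^s)$ over $s\in[0,1]$.*

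1. *The sequence $(\psi_n)$ is relatively compact in $X$.*
2. *Let $\psi$ be an accumulation point in $X$ of $(\lambda_n\psi_n)$, for some numbers $\lambda_n>0$. If $|[\psi=0]|=0$ and $\psi^{a(\psi)}\in\mathcal N$, then $u_\psi$ solves (2.1).*

*Proof.* (1) The iterates lie in the compact convex set (7.2).

(2) Suppose that $u_\psi$ is not a solution, and write $a=a(\psi)$. Then $\mathcal R(u_\psi)>0$, so $[\psi g_\psi<0]$ has positive measure. The sets $[u_{\psi^s}\ne u_\psi]$ increase with $s$, and their union over $s<1$ contains $[\psi g_\psi<0]$. Hence $a<1$.

Let $\varphi=\psi^a$. Its zero set is negligible, so (4.2) gives $u_\varphi=u_\psi$ a.e. It follows that $g_\varphi=g_\psi$ and $\varphi^t=\psi^{a+t(1-a)}$. By Lemma 5.3, all small $t>0$ are admissible at $\varphi$. By the definition of $a$, they change the design on a set of positive measure. From (4.3) and (5.1) we get
$$j(\psi^s)<j(\psi)\qquad\text{for all }s>a\text{ close to }a.$$
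The zero sets of the functions $\psi^s$ are pairwise disjoint outside the null set $[\psi=0]$. We may thus fix such an $s$ with $|[\psi^s=0]|=0$.

Let $\varphi_i=\lambda_{n_i}\psi_{n_i}\to\psi$. By (4.2), $\varphi_i^s\to\psi^s$ uniformly. Each $\varphi_i^s$ is a positive multiple of a point of the segment searched at iteration $n_i$. Therefore
$$\tilde j(\psi_{n_i+1})\le\tilde j(\varphi_i^s)\longrightarrow j(\psi^s)<j(\psi)=\lim_i\tilde j(\psi_{n_i}).$$
This is impossible, because $\tilde j(\psi_n)$ is nonincreasing. □

**Remark 8.2.** For the direction $g_\psi$, Theorem 8.1 contains both assertions of [1, Theorem 7.1]. In the setting of that paper, let $\psi\in\mathcal G$ be an accumulation point and suppose that $u_\psi$ is not optimal.

If $g_\psi$ does not vanish identically on $[\psi=0]$, then $a(\psi)=0$. As $\psi\in\mathcal N$, this contradicts Theorem 8.1.

Otherwise $\zeta=-g_\psi/\psi$ extends continuously to $\bar D$ by [1, Lemma 6.2], and its maximum is positive. The function $\psi^{a(\psi)}$ is a positive multiple of $(1-\zeta/\max\zeta)\psi$. It belongs to $\mathcal N$, which is again a contradiction, as soon as the maximizers of $\zeta$ form a null set disjoint from the interface. Indeed, its gradient is then nonzero on the old interface, and $g_\psi\neq0$ at its other zeros.

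Thus three hypotheses of [1] can be dropped: that the maximizer is a single point, that $\zeta$ decays quadratically near it, and that the interface is nonempty.

## Appendix A. Measure of neighborhoods of level sets

We first treat regular level sets, then those of dithered functions.

**Lemma A.1.** *Let $\psi\in\mathcal C^1(D)$, and let $Z\subset D$ be compact with $\nabla\psi\ne0$ on $Z$. There are an open set $O$ with $Z\subset O\subset\subset D$ and constants $c,C>0$ with the following property. Every locally Lipschitz $\varphi$ with $|\nabla\varphi-\nabla\psi|\le c$ a.e. in $O$ satisfies*
$$\big|O\cap[|\varphi|\le\tau]\big|\le C\tau\qquad\forall\tau>0.$$

*Proof.* For some $c>0$, we can cover $Z$ by finitely many open cubes, compactly contained in $D$, on each of which one partial derivative of $\psi$ has modulus at least $2c$. Let $O$ be their union. In each cube, $\varphi$ is monotone with slope at least $c$ in modulus on almost every segment in the corresponding direction. Such a segment meets $[|\varphi|\le\tau]$ in a set of length at most $2\tau/c$. Apply Fubini's theorem. □

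For $m\ge1$, let $w_m(x)=\sum_{1\le k<m}2^{-k}\Lambda(N_kx_1)$. Then
$$0\le w-w_m\le2^{1-m},\qquad\operatorname{Lip}(w_m)\le2N_{m-1}.\tag{A.1}$$

**Lemma A.2.** *For every $L\ge2$ there is $m$ such that $\operatorname{Lip}(w_m)\le2L$ and $0\le w-w_m\le2/\log L$.*

*Proof.* Choose $m\geq1$ with $N_{m-1}\le L<N_m$. Then $2^m>\log L$, and (A.1) applies. □

The last lemma says that a function of $BV$ norm at most $R$ cannot make the values of $w$ concentrate at scales below $1/\log R$.

**Lemma A.3.** *There is a constant $C$, depending only on $D$, such that for all $R\ge2$ and all $\phi$ with $\|\phi\|_{BV(D)}\le R$,*
$$K_0(\phi+w)\le C\Big(K_{1/\log R}(\phi+w)+\frac1R\Big).$$

*Proof.* Put $\omega=1/\log R$. It suffices to estimate the measure of $[|\phi+w|\le\tau]$ for $0<\tau\le\omega$. We replace the fast terms of (4.6), one at a time, by independent random variables.

(1) Choose a continuous $f$ with $1_{[-\tau,\tau]}\le f\le1_{[-2\tau,2\tau]}$. Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$. For $k\ge1$, set
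$$f_k(t)=\mathbb E\,f\Big(t+\sum_{i\ge k}2^{-i}U_i\Big),\qquad G_k=\int_Df_k(\phi+w_k)\,dx.$$
Since $f_k\to f$ and $w_k\to w$ uniformly,
$$\lim_kG_k=\int_Df(\phi+w)\,dx\ge\big|[|\phi+w|\le\tau]\big|.\tag{A.2}$$
Over one period, the values of $\Lambda$ are uniformly distributed on $[0,1]$. Hence, for all $t,\theta_0\in\mathbb R$,
$$f_k(t)=2^k\int_t^{t+2^{-k}}f_{k+1}(\xi)\,d\xi=\int_0^1f_{k+1}\big(t+2^{-k}\Lambda(\theta_0+\theta)\big)\,d\theta.\tag{A.3}$$
Each $f_k$ is nonnegative and has integral at most $4\tau$. The first equality in (A.3) therefore gives
$$0\le f_k\le2^{k+2}\tau,\qquad|f_k'|\le2^{2k+3}\tau.\tag{A.4}$$

(2) Extend $\phi$ by zero. On a Lipschitz domain this extension is bounded from $BV(D)$ to $BV(\mathbb R^d)$ [9, Sections 5.3 and 5.4]. Thus, for $h\in\mathbb R^d$,
$$\|\phi(\cdot+h)-\phi\|_{L^1(\mathbb R^d)}\le CR|h|,\qquad\|1_D(\cdot+h)-1_D\|_{L^1(\mathbb R^d)}\le C|h|.\tag{A.5}$$
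Let $\Phi=\phi+w_k$ and $h_\theta=(\theta/N_k,0,\dots,0)$. Translating the variable of integration by $h_\theta$ and averaging over $\theta$, we find
$$G_{k+1}=\int_0^1\!\!\int_{\mathbb R^d}1_D(x+h_\theta)\,f_{k+1}\big(\Phi(x+h_\theta)+2^{-k}\Lambda(N_kx_1+\theta)\big)\,dx\,d\theta.$$
On the other hand, (A.3) gives
$$G_k=\int_0^1\!\!\int_{\mathbb R^d}1_D(x)\,f_{k+1}\big(\Phi(x)+2^{-k}\Lambda(N_kx_1+\theta)\big)\,dx\,d\theta.$$
We subtract and use (A.1), (A.4) and (A.5) to obtain
$$|G_{k+1}-G_k|\le C\,4^k\tau\,\frac{R+N_{k-1}}{N_k}.\tag{A.6}$$

(3) Choose $m\ge2$ with $N_{m-2}<R^2\le N_{m-1}$. Then $4/\omega\le2^m<8/\omega$. Since $N_k=N_{k-1}^2$, we have for $k\ge m$
$$\frac{R+N_{k-1}}{N_k}\le\frac2{N_{k-1}}\le\frac{2}{R\,N_{k-1}^{1/2}}.$$
The series $\sum_k4^kN_{k-1}^{-1/2}$ converges, so (A.6) yields
$$\lim_kG_k\le G_m+C\tau/R.\tag{A.7}$$

If $f_m(\phi(x)+w_m(x))\ne0$, then $|\phi(x)+w_m(x)+\xi|\le2\tau$ for some $\xi\in[0,2^{1-m}]$. By (A.1), it follows that $|\phi(x)+w(x)|\le2\tau+2^{1-m}\le3\omega$. With (A.4), this gives
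$$G_m\le2^{m+2}\tau\,\big|[|\phi+w|\le3\omega]\big|\le96\,\tau\,K_\omega(\phi+w).$$
Together with (A.2) and (A.7), this proves the lemma. □
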